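# Global Optimality of the Discrete Fourier Transform for Beamspace Sparsification via $\ell^4$-Norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large antenna arrays produce high-dimensional data that are generated by only a few propagation paths. Receivers usually expose this structure with the discrete Fourier transform (DFT). Dictionary learning via $\ell^4$-norm maximization offers a way to search for a better transform. Taner and Studer asked whether one exists for a finite array, and showed that the DFT satisfies necessary optimality conditions when the spatial frequencies are uniformly distributed. In this paper, we prove that the DFT is then a global maximizer, for linear and planar arrays of every size and any number of paths with independent uniform phases. We also characterize all maximizers. The proof uses separability and scale invariance to reduce the problem to a new sharp inequality for trigonometric polynomials. Moreover, the DFT is asymptotically optimal for every density of the spatial frequencies. With three axes it can be beaten by a Parseval frame, and with many axes by a unitary matrix.

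## I. Introduction

Millimeter-wave base stations use many antennas, and the cost of processing their outputs is a major design constraint. The received vector is a superposition of a few plane waves, so it becomes approximately sparse after a spatial DFT [7]. Beamspace processing exploits this sparsity.

The directions of the waves do not lie on the DFT grid, however, and each wave leaks into many beams. It is therefore not clear that the DFT is the best choice. Dictionary learning (DL) makes the question precise: which unitary transform maximizes the expected fourth power of the $\ell^4$-norm of the transformed data?

### A. Previous Work

Earlier work falls into two categories. The first assumes that the data are sparse in a ground truth dictionary. Zhai et al. [2] introduced the *Matching, Stretching, and Projection* (MSP) algorithm for this model, and Lu and Lian [1] gave its decentralized version, DMSP. The population problem reduces to maximizing the entrywise $\ell^4$-norm of an orthogonal matrix. Jin [5] showed that its only local maximizers are the signed permutations.

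The second category treats plane waves with continuously distributed directions, for which there is no ground truth dictionary. Taner and Studer [3], [4] extended $\ell^4$-norm maximization to the unitary group in order to decide whether the DFT is optimal for finite linear arrays. For idealized models with uniform spatial frequencies, they showed that the DFT is a fixed point of their learning algorithms. To our knowledge, global optimality has remained open. There are two difficulties:

- The problem is non-convex, and a fixed point need not be a global maximizer. The results of the first category do not apply.
- The rows of the DFT are not individually optimal. For a linear array of length $N\to\infty$, a DFT row contributes $(2/3+o(1))N$ to the objective. The best unit row contributes about $0.687N$, by the extremal problem of Garsia, Rodemich, and Rumsey [6]. Bounding each row by its maximum therefore cannot succeed.

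Our reduction resembles the observation behind DMSP [1]: the $\ell^4$ problem splits into additive parts, and scale invariance makes their normalization unnecessary. The analysis in [1] also decouples an orthogonality constraint into one subproblem per row. That paper uses these ideas to distribute an algorithm. We use similar properties to distribute a certificate of optimality. Pricing the coupling constraint is standard Lagrangian duality, which appears in a similar form in quantum measurement theory [8], [9]. The new step is the proof that the resulting row inequality holds.

### B. Our Contributions

- We prove that the DFT is globally optimal for linear and planar arrays of every size under uniform spatial frequencies, and we characterize the maximizers. For a single path, the bound extends to all Parseval frames.
- We prove that the DFT is asymptotically optimal for arbitrary densities of the spatial frequencies. We also determine the asymptotic optimum over real orthogonal matrices.
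- We show that the theorem for frames fails with three axes. With many axes, unitary matrices beat the DFT by an exponential factor.

### Notations

$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_4$ is the $\ell^4$-norm. $A^*$ is the conjugate transpose, and $\circ$ is the Hadamard product. $\mathrm U(n)$ and $\mathrm O(n)$ are the unitary and orthogonal groups. Integrals without limits are over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with its uniform probability measure. $|S|$ is the measure of a set $S\subset\mathbb T^d$.

## II. Problem Formulation

Consider an array with $d$ axes of lengths $N_1,\dots,N_d\ge2$. Its $n=\prod_iN_i$ elements are indexed by $\Lambda=\prod_i\{0,\dots,N_i-1\}$. The array is *linear* if $d=1$ and *planar* if $d=2$. The *steering vector* with spatial frequency $\theta\in\mathbb T^d$ is $v(\theta)=(e^{\mathrm ik\cdot\theta})_{k\in\Lambda}$. The observation is

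$$y=\sum_{l=1}^L\alpha_le^{\mathrm i\phi_l}v(\theta_l)+\xi. \tag{1}$$

Each phase $\phi_l$ is uniform, each $\theta_l$ has a density $w_l$, and $\xi\sim\mathcal{CN}(0,\sigma^2I)$ with $\sigma\ge0$. The amplitudes $\alpha_l\ge0$ have any joint law with $\kappa=\sum_l\mathbb E\alpha_l^4\in(0,\infty)$. The amplitude vector, the phases, the frequencies, and the noise are mutually independent. We call the model *uniform* if every $w_l$ equals $1$. The complete DL problem is

$$\max_A\ \mathbb E\|Ay\|_4^4\qquad\text{s.t.}\quad A\in\mathrm U(n). \tag{2}$$

For one path, the phase assumption is immaterial. For many paths it cannot simply be dropped. With unit amplitudes, zero phases, and uniform frequencies, $y/L$ tends to a coordinate vector as $L\to\infty$, so the identity beats the DFT.

For $a\in\mathbb C^\Lambda$, define

$$p_a(\theta)=\sum_{k\in\Lambda}a_ke^{\mathrm ik\cdot\theta},\qquad Q(a)=\int|p_a|^4 .$$

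A *Parseval frame* is a matrix $A$ with nonzero rows $a^{(j)}$ and $A^*A=I_n$. Its objective is

$$J(A)=\sum_j\frac{Q(a^{(j)})}{\|a^{(j)}\|^2}. \tag{3}$$

If $A$ is unitary, then $J(A)=\int\|Av(\theta)\|_4^4$.

Let $F$ be the unitary $d$-dimensional DFT. Its rows are $n^{-1/2}v(\theta)$ with $\theta_i\in(2\pi/N_i)\mathbb Z$.

## III. $\ell^4$-Based Optimality Conditions

### A. Centralized Condition

For a linear array of length $N$, put $\rho_t=1-t/N$ and

$$H^{(N)}_k=\sum_{l=0}^{N-1}\rho_{|k-l|}=\frac{N+1}2+\frac{k(N-1-k)}N,\qquad c_N=1+2\sum_{t=1}^{N-1}\rho_t^2=\frac{2N^2+1}{3N}.$$

For a general array, put $H_k=\prod_iH^{(N_i)}_{k_i}$ and $c=\prod_ic_{N_i}$. The average of $H_k$ over $\Lambda$ is $c$.

Let $a=n^{-1/2}v(\theta)$. Expanding the product shows that the Fourier coefficient of $|p_a|^2p_a$ at $k\in\Lambda$ is $H_ka_k$. Hence $Q(a)=c$ and $J(F)=nc$. The MSP gradient at $F$ is, up to a positive constant,

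$$\int\big(|Fv|^{\circ2}\circ Fv\big)v^*=F\,\mathrm{diag}(H). \tag{4}$$

Its unitary polar factor is $F$. This is the fixed point property of [3], [4], and it is only a necessary condition.

### B. Decentralized Condition

The projection step of MSP discards the positive factor $\mathrm{diag}(H)$ in (4). We turn that factor into a certificate, using counterparts of the two properties in [1]:

- **Separable.** In the uniform model, the objective in (2) is a constant plus a sum over paths and rows (Lemma 7).
- **Scale-invariant.** The path amplitudes only multiply this sum by $\kappa$. Moreover, each term of (3) scales like the energy of its row, so the rows need not be normalized.

Assign a price $h_k$ to each unit of energy that a row spends on antenna $k$. Every Parseval frame spends exactly one unit on each antenna, so it pays $\sum_kh_k$ in total. It suffices to find prices such that

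$$Q(a)\le\|a\|^2\sum_{k\in\Lambda}h_k|a_k|^2\qquad\text{for all }a\in\mathbb C^\Lambda, \tag{5}$$

with equality at steering vectors.

At the constant unit vector, the derivative of $Q(a)/\|a\|^2$ with respect to $a_k^2$ is $2H_k-c$. The only possible prices are therefore

$$h_k=2H_k-c,\qquad\text{and they satisfy}\qquad\sum_kh_k=nc. \tag{6}$$

We use these prices from now on.

## IV. Optimality Analysis

**Theorem 1 (Informal Version of Theorem 4).** *In the uniform model, the DFT solves (2) for every linear or planar array. Every solution consists of steering vectors.*

We first prove (5) for linear arrays. The planar case will need an explicit remainder term.

**Theorem 2.** *Let $d=1$, $\|a\|=1$, and $X=\sum_k(H_k/c-1)|a_k|^2$. Then*

$$\sum_kh_k|a_k|^2-Q(a)\ \ge\ 4cX^2. \tag{7}$$

*The left side vanishes if and only if $a$ is a multiple of a steering vector.*

The proof is in Appendix B. Applying (5) along each axis of a planar array leaves an error term, and the remainder in (7) absorbs it.

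**Theorem 3.** *Inequality (5) holds for $d=2$, with equality if and only if $a$ is a multiple of a steering vector.*

The proof is in Appendix C. Summing over the rows gives the main result.

**Theorem 4 (Global Optimality of the DFT).** *Let $d\in\{1,2\}$. Every Parseval frame satisfies*

$$J(A)\le\prod_{i=1}^d\frac{2N_i^2+1}3=J(F).$$

*In the uniform model, a unitary matrix solves (2) if and only if each of its rows is a multiple of a steering vector. In particular, $F$ solves (2). For $d=1$, the solutions are exactly the matrices $PF\,\mathrm{diag}(v(\theta))$, where $\theta\in\mathbb T$ and $P$ is a permutation matrix times a diagonal unitary matrix.*

The proof is in Appendix D. The objective is also additive over angular sectors. The next proof shows that the DFT is asymptotically optimal on each sector separately, so the weights of the sectors do not matter.

**Theorem 5.** *(i) Let $d\in\{1,2\}$. Fix the amplitude law, the noise level, and arbitrary densities $w_1,\dots,w_L$. As $\min_iN_i\to\infty$, both the optimal value of (2) and $\mathbb E\|Fy\|_4^4$ equal $\big((2/3)^d\kappa+o(1)\big)n^2$.*

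*(ii) For $d=1$, $\max_{A\in\mathrm O(N)}J(A)=(1/3+o(1))N^2$. The real Fourier basis attains this asymptotically.*

The proof is in Appendix E. Finally, the restriction on $d$ cannot be removed.

**Theorem 6.** *(i) For the $17\times17\times17$ array, some Parseval frame has $J(A)>J(F)$.*

*(ii) For each $N\ge3$ there is $\beta>0$ with the following property. For all sufficiently large $d$, the array with $N_1=\dots=N_d=N$ admits a unitary $A$ with $J(A)\ge e^{\beta d}J(F)$.*

The proof is in Appendix F.

## V. Numerical Results

The values in this section are evaluations of closed formulas.

### A. Comparison with a Tapered Row

For $N=3$, we have $c=19/9$ and $h=(17,23,17)/9$. Consider the row

$$a=\Big(\sqrt{(1-\lambda)/2},\ \sqrt\lambda,\ \sqrt{(1-\lambda)/2}\Big),\qquad Q(a)=\tfrac32+3\lambda-\tfrac72\lambda^2.$$

At $\lambda=3/7$ it achieves $15/7>19/9$, so it beats every DFT row. However, its price exceeds its value by $\frac72(\lambda-\frac13)^2$. The other rows of a unitary matrix therefore lose more than this row gains.

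### B. Comparison across Array Dimensions

Taking $a$ to be a coordinate vector shows that (5) requires $h_k\ge1$. The table lists the corner price $h_0$ when all axes have length $N$.

| $N$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| 4 | 2.25 | 4.94 | 10.45 |
| 16 | 6.31 | 30.28 | 7.50 |
| 17 | 6.65 | 33.11 | $-5.27$ |

## VI. Conclusion

We proved that the DFT globally solves the $\ell^4$ dictionary learning problem for linear and planar arrays in the uniform model. For any fixed densities of the spatial frequencies, the relative gain available from learning vanishes as the array grows. The results concern the $\ell^4$ criterion and the plane-wave model (1). We have not determined the smallest number of axes for which a unitary matrix beats the DFT.

## Appendix A. Lemmas for the Optimality Analysis

**Lemma 7.** *For $A\in\mathrm U(n)$,*

$$\mathbb E\|Ay\|_4^4=\sum_l\mathbb E\alpha_l^4\int\|Av\|_4^4\,w_l+R(A).$$

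*In the uniform model, $R(A)$ does not depend on $A$. For fixed model parameters, $\sup_A|R(A)|=o(n^2)$ as $n\to\infty$.*

*Proof.* Independent circularly symmetric variables satisfy

$$\mathbb E\Big|\sum_iz_i\Big|^4=\sum_i\mathbb E|z_i|^4+2\sum_{i\ne j}\mathbb E|z_i|^2\,\mathbb E|z_j|^2.$$

Apply this to each entry of $Ay$, conditionally on the amplitudes and frequencies. With $q_{jl}=\int|p_{a^{(j)}}|^2w_l$, we obtain the stated formula, where

$$R(A)=\sum_j\Big(2\sum_{l\ne m}\mathbb E[\alpha_l^2\alpha_m^2]\,q_{jl}q_{jm}+4\sigma^2\sum_l\mathbb E[\alpha_l^2]\,q_{jl}+2\sigma^4\Big).$$

In the uniform model, $q_{jl}=1$.

In general, $\sum_j|p_{a^{(j)}}|^2=n$ pointwise. Hence $\sum_jq_{jl}=n$, and $q_{jl}\le K+n\int(w_l-K)_+$ for every $K>0$. It follows that $\max_jq_{jl}=o(n)$ uniformly in $A$, and so $R(A)=o(n^2)$. ∎

In the next two lemmas, $b\in\mathbb R^N$ is a nonnegative unit vector with $b_k=b_{\bar k}$, where $\bar k=N-1-k$. For $0\le t\le N$, define

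$$m_t=\sum_{k\ge t}b_k^2,\qquad e_t=m_t-\rho_t,\qquad s=\Big(1-\frac1N\Big(\sum_kb_k\Big)^2\Big)^{1/2}.$$

The sequence $m_t$ is nonincreasing, and $m_t+m_{N-t}=1$. Consequently $e_{N-t}=-e_t$. Also $e_0=e_N=0$. Sums over $t$ run from $1$ to $N-1$.

**Lemma 8.**

$$\sum_tm_t\sum_{k=0}^{N-1-t}(b_k-b_{k+t})^2\ \ge\ \frac{Ns^2}2.$$

*Proof.* Since $b_l=b_{\bar l}$, the left side equals

$$\frac12\sum_{k,l}m_{|k-l|}(b_k-b_l)^2=\frac14\sum_{k,l}\big(m_{|k-l|}+m_{|k-\bar l|}\big)(b_k-b_l)^2.$$

We have

$$|k-l|+|k-\bar l|=\max\{|2k-N+1|,\ |2l-N+1|\}\le N.$$

By monotonicity, the coefficient in parentheses is at least $m_{|k-l|}+m_{N-|k-l|}=1$. Finally, $\sum_{k,l}(b_k-b_l)^2=2Ns^2$. ∎

**Lemma 9.**

$$\Big(4-\frac4N\Big)\sum_te_t^2\ \le\ \frac{Ns^2}2.$$

*Proof.* For $0\le k<N$, put

$$g_k=e_{k+1}-e_k=\frac1N-b_k^2,\qquad \ell_k=\frac12\Big(\frac1N+b_k^2\Big)=\frac1N-\frac{g_k}2.$$

The $\ell_k$ are positive and sum to $1$. Divide $[0,1]$ into consecutive intervals of these lengths. Let $z$ be the continuous function that goes linearly from $e_k$ to $e_{k+1}$ on the $k$th interval.

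Since $b_k^2/N=\ell_k^2-g_k^2/4$, the Cauchy–Schwarz inequality gives

$$1-s^2=\Big(\sum_k\sqrt{\ell_k^2-g_k^2/4}\Big)^2\le\sum_k\Big(\ell_k-\frac{g_k^2}{4\ell_k}\Big)=1-\frac14\int_0^1(z')^2.$$

Thus $\int_0^1(z')^2\le4s^2$. By symmetry, $z(1-\tau)=-z(\tau)$, so $z$ vanishes at $0$, $1/2$, and $1$. Wirtinger's inequality on each half of $[0,1]$ gives

$$\int_0^1z^2\le\frac1{4\pi^2}\int_0^1(z')^2\le\frac{s^2}{\pi^2}. \tag{8}$$

Direct integration gives

$$\int_0^1z^2=\sum_k\Big(\frac1N-\frac{g_k}2\Big)\frac{e_k^2+e_ke_{k+1}+e_{k+1}^2}3=\frac1N\Big(\sum_te_t^2-\frac16\sum_kg_k^2\Big), \tag{9}$$

because the terms $g_k(e_k^2+e_ke_{k+1}+e_{k+1}^2)=e_{k+1}^3-e_k^3$ telescope to zero.

Next, $\sum_kg_k=0$ and $\sum_k|g_k|=\int_0^1|z'|\le2s$. So the positive $g_k$ and the negative $g_k$ each have total absolute value at most $s$. At least one of these two groups contains no index with $k=\bar k$. Its entries occur in equal pairs, so each has absolute value at most $s/2$. Therefore $\sum_kg_k^2\le s^2+s^2/2$.

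Combining this with (8) and (9), we get

$$\sum_te_t^2\le\Big(\frac N{\pi^2}+\frac14\Big)s^2.$$

Since $4/\pi^2<0.406$,

$$\Big(4-\frac4N\Big)\Big(\frac N{\pi^2}+\frac14\Big)\le(N-1)\Big(0.406+\frac1N\Big)=\frac N2+0.594-\Big(0.094N+\frac1N\Big).$$

The last parenthesis is at least $2\sqrt{0.094}>0.6$, which proves the lemma. ∎

## Appendix B. Proof of Theorem 2

*Proof.* Put $b_k=\big((|a_k|^2+|a_{\bar k}|^2)/2\big)^{1/2}$, and define $m_t$, $e_t$, and $s$ as in Appendix A. Let

$$r_t=\sum_{k=0}^{N-1-t}a_{k+t}\overline{a_k},\qquad\text{and note that}\qquad m_t=\frac12\sum_{k=0}^{N-1-t}\big(|a_k|^2+|a_{k+t}|^2\big).$$

By Parseval's identity and the definition of $H_k$,

$$Q(a)=1+2\sum_t|r_t|^2,\qquad\sum_kH_k|a_k|^2=1+2\sum_t\rho_tm_t=c+2\sum_t\rho_te_t. \tag{10}$$

Let $\Delta$ be the left side of (7). Using $c=1+2\sum_t\rho_t^2$, we obtain

$$\Delta=2\sum_t\big(\rho_t^2+2\rho_te_t-|r_t|^2\big)=2\sum_t\big(m_t^2-|r_t|^2\big)-2\sum_te_t^2. \tag{11}$$

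Reflection and the Cauchy–Schwarz inequality in $\mathbb R^2$ give

$$|r_t|\le\frac12\sum_k\big(|a_k||a_{k+t}|+|a_{\bar k}||a_{\overline{k+t}}|\big)\le\sum_kb_kb_{k+t}=m_t-\frac12\sum_k(b_k-b_{k+t})^2,$$

where $k$ runs from $0$ to $N-1-t$. Hence

$$2\big(m_t^2-|r_t|^2\big)\ge2m_t\big(m_t-|r_t|\big)\ge m_t\sum_k(b_k-b_{k+t})^2.$$

Lemmas 8 and 9 now imply

$$\Delta\ge\frac{Ns^2}2-2\sum_te_t^2\ge\frac{2(N-2)}N\sum_te_t^2. \tag{12}$$

Since $\sum_te_t=0$, equation (10) gives $cX=2\sum_t(\rho_t-\frac12)e_t$. Also,

$$\sum_t\Big(\rho_t-\frac12\Big)^2=\frac{(N-1)(N-2)}{12N},\qquad c\ge\frac{2N}3.$$

By the Cauchy–Schwarz inequality and (12),

$$4cX^2\le\frac{4(N-1)(N-2)}{3Nc}\sum_te_t^2\le\frac{2(N-2)}N\sum_te_t^2\le\Delta.$$

This proves (7).

Suppose $\Delta=0$. Then every $e_t$ vanishes, by (12) if $N\ge3$ and by antisymmetry if $N=2$. Equation (11) then forces $|r_1|=m_1$. Thus equality holds throughout

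$$|r_1|\le\sum_k|a_k||a_{k+1}|\le m_1.$$

All the $|a_k|$ are therefore equal, and all the products $a_{k+1}\overline{a_k}$ have the same argument. So $a$ is a multiple of a steering vector. The converse follows from Section III. ∎

## Appendix C. Proof of Theorem 3

*Proof.* By homogeneity, assume $\|a\|=1$. Write $c_1,c_2$ for the constants of the two axes, and put

$$x_k=\frac{H^{(N_1)}_k}{c_1}-1,\qquad x'_l=\frac{H^{(N_2)}_l}{c_2}-1.$$

Let $X$, $Y$, and $Z$ be the averages of $x_k$, $x'_l$, and $x_kx'_l$ under the weights $|a_{kl}|^2$. Since

$$h_{kl}=c_1c_2\big(2(1+x_k)(1+x'_l)-1\big),$$

the claim is

$$\frac{Q(a)}{c_1c_2}\le1+2(X+Y+Z). \tag{13}$$

By exchanging the axes if necessary, assume $|X|\le|Y|$. Put $\eta_k=1+2x_k$. Its minimum $\eta_*$ satisfies

$$\eta_*=\frac{N_1+1}{c_1}-1>\frac12,$$

because $3c_1/2=N_1+1/(2N_1)<N_1+1$.

Let $q_k(\psi)=\sum_la_{kl}e^{\mathrm il\psi}$ and $\mu_k=\sum_l|a_{kl}|^2$. Indices with $\mu_k=0$ are omitted below. Put $Y_k=\mu_k^{-1}\sum_lx'_l|a_{kl}|^2$, and define $u_k$ and $\delta_k$ by

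$$\int|q_k|^4=c_2\mu_k^2u_k,\qquad u_k=1+2Y_k-\delta_k.$$

Theorem 2 gives $\delta_k\ge4Y_k^2$. By Jensen's inequality,

$$\delta:=\sum_k\mu_k\delta_k\ge4Y^2\ge4XY. \tag{14}$$

For each fixed $\psi$, apply the one-dimensional inequality (5) to the vector $(q_k(\psi))_k$. Integrate over $\psi$, and apply the arithmetic-geometric mean inequality to $|q_j|^2/\mu_j$ and $|q_k|^2/\mu_k$. This gives

$$\frac{Q(a)}{c_1c_2}\le\frac1{c_2}\sum_{j,k}\eta_k\int|q_j|^2|q_k|^2\le\sum_{j,k}\eta_k\mu_j\mu_k\,\frac{u_j+u_k}2. \tag{15}$$

The right side equals

$$\frac12(1+2X)(1+2Y-\delta)+\frac12\Big(1+2X+2Y+4Z-\sum_k\mu_k\eta_k\delta_k\Big).$$

Both $1+2X$ and every $\eta_k$ are at least $\eta_*$. Together with (14), this yields

$$\frac{Q(a)}{c_1c_2}\le1+2(X+Y+Z)+2XY-\eta_*\delta\le1+2(X+Y+Z)-\Big(\eta_*-\frac12\Big)\delta,$$

which proves (13).

If equality holds, then $\delta=0$. By Theorem 2, each nonzero vector $(a_{kl})_l$ is a multiple of a steering vector. Equality in the second step of (15) makes the functions $|q_k|^2/\mu_k$ coincide, so these steering vectors have a common frequency $\psi_0$.

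Thus $a_{kl}=a'_ke^{\mathrm il\psi_0}/\sqrt{N_2}$ for a unit vector $a'$. For such $a$, each side of (5) is $c_2$ times the corresponding side for $a'$. By Theorem 2, $a'$ is also a multiple of a steering vector. The converse follows from Section III. ∎

## Appendix D. Proof of Theorem 4

*Proof.* Theorems 2 and 3 give (5). Since the columns of $A$ have unit norm,

$$J(A)\le\sum_kh_k\sum_j|a^{(j)}_k|^2=\sum_kh_k=nc=\prod_i\frac{2N_i^2+1}3.$$

Equality holds exactly when every row is a multiple of a steering vector. In the uniform model, Lemma 7 shows that the objective in (2) is $\kappa J(A)$ plus a constant.

For $d=1$, the vectors $v(\theta)$ and $v(\theta')$ are orthogonal exactly when $\theta-\theta'$ is a nonzero multiple of $2\pi/N$ in $\mathbb T$. The frequencies of $N$ orthogonal steering vectors therefore form a translate of the DFT grid. This gives the stated form. ∎

## Appendix E. Proof of Theorem 5

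*Proof of (i).* For unitary $A$, put $G_A(\theta)=\|Av(\theta)\|_4^4/n^2$, so that $0\le G_A\le1$. We first show that every measurable set $S$ satisfies

$$\limsup\ \sup_A\int_SG_A\le(2/3)^d|S|. \tag{16}$$

Fix $\varepsilon>0$. Choose a Fejér mean $\chi$ of $\mathbf 1_S$, of degree at most $K$ in each variable, such that $\int|\chi-\mathbf 1_S|\le\varepsilon$. Then

$$0\le\chi\le1,\qquad\int\chi^2\le|S|,\qquad\int_SG_A\le\int\chi^4G_A+4\varepsilon.$$

After a shift of indices, the coefficients of $\chi p_a$ form a vector $Ca$ on the array with lengths $N_i+2K$. Here $C$ is a convolution matrix. It satisfies $\|Ca\|\le\|a\|$, and each of its rows has squared norm at most $\int\chi^2\le|S|$. Since the $a^{(j)}$ form an orthonormal basis,

$$\sum_j|(Ca^{(j)})_k|^2\le|S|\qquad\text{for every }k.$$

Let $h^+_k$ be the prices of the enlarged array. They are positive, by (5) applied to coordinate vectors. Applying (5) to each $Ca^{(j)}$ gives

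$$n^2\int\chi^4G_A=\sum_jQ(Ca^{(j)})\le\Big(\max_j\|Ca^{(j)}\|^2\Big)\,|S|\sum_kh_k^+. \tag{17}$$

The maximum is at most $1$, and $n^{-2}\sum_kh_k^+\to(2/3)^d$. Letting $\varepsilon\to0$ proves (16).

Any density $w$ is an $L^1$ limit of nonnegative simple functions. Since $0\le G_A\le1$, it follows from (16) that

$$\limsup\ \sup_A\int G_Aw\le(2/3)^d.$$

The function $G_F$ has period $2\pi/N_i$ in its $i$th variable, and its mean $c/n$ tends to $(2/3)^d$. Hence $\int G_Fw\to(2/3)^d$ for continuous densities by uniform continuity, and for all densities by $L^1$ approximation. Lemma 7 completes the proof. ∎

*Proof of (ii).* Take $S=(0,\pi)$. Its Fejér means satisfy $\chi(\theta)+\chi(-\theta)=1$. If $a$ is a real unit vector, then $|p_a|$ is even, so $\|Ca\|^2=\int\chi^2|p_a|^2\le1/2$. The function $G_A$ is also even. By (17), uniformly over $A\in\mathrm O(N)$,

$$\frac{J(A)}{N^2}=2\int_SG_A\le\frac13+8\varepsilon+o(1).$$

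The real Fourier basis replaces each conjugate pair $f,\bar f$ of nonreal DFT rows by

$$a=\frac{f+\bar f}{\sqrt2},\qquad a'=\frac{f-\bar f}{\mathrm i\sqrt2}.$$

Since $|p_a|^2+|p_{a'}|^2=|p_f|^2+|p_{\bar f}|^2$ pointwise, we have $Q(a)+Q(a')\ge\frac12\big(Q(f)+Q(\bar f)\big)$. The objective of this basis is therefore at least $J(F)/2\ge N^2/3$. ∎

## Appendix F. Proof of Theorem 6

*Proof of (i).* Multiply the column of $F$ indexed by the corner $0$ by $\sqrt{1-\varepsilon}$. Append a row whose only nonzero entry is $\sqrt\varepsilon$, in that column. The result $A_\varepsilon$ is a Parseval frame.

The functional $Q$ is invariant under modulation. By the derivative computed before (6), each of the first $n$ rows contributes $c-h_0\varepsilon/n+O(\varepsilon^2)$ to $J$. The last row contributes $\varepsilon$. Hence

$$J(A_\varepsilon)=J(F)+(1-h_0)\varepsilon+O(\varepsilon^2).$$

For this array, $h_0=2\cdot9^3-(193/17)^3<0$. So $J(A_\varepsilon)>J(F)$ for small $\varepsilon>0$. ∎

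*Proof of (ii).* We combine the method of types [11] with polar orthogonalization of random vectors, as in the square-root measurement of [10].

Let $\mathcal Q$ be the set of quadruples in $\{0,\dots,N-1\}^4$ with $k_1+k_2=k_3+k_4$. Its size is $q=N^2c_N$, so $J(F)=(q/N)^d$. Each coordinate of a uniformly random element of $\mathcal Q$ has law $\nu_k=H_k^{(N)}/(Nc_N)$. For $N\ge3$ this law is not uniform, so its entropy $\mathsf H(\nu)$ is less than $\log N$.

Suppose first that $q$ divides $d$. Let $T\subset\Lambda$ be the set of sequences with empirical distribution $\nu$, and let $M$ be its size. Then $M\le e^{d\mathsf H(\nu)}$.

Every sequence in $\mathcal Q^d$ that uses all elements of $\mathcal Q$ equally often gives an additive quadruple in $T^4$. The number of such sequences is the largest of at most $(d+1)^q$ multinomial coefficients that sum to $q^d$. Thus the unit vector $f=\mathbf 1_T/\sqrt M$ satisfies

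$$Q(f)\ge\frac{q^d}{(d+1)^qM^2}. \tag{18}$$

Permutations of the axes act transitively on $T$, so the Fourier coefficients of $|p_f|^2p_f$ are constant on $T$. Consequently, for every $a$ supported on $T$,

$$\int p_a\overline{p_f}\,|p_f|^2=Q(f)\langle a,f\rangle.$$

Hölder's inequality then gives

$$Q(a)\ge|\langle a,f\rangle|^4Q(f). \tag{19}$$

The same bound holds with $f$ replaced by any modulation $f\circ v(\theta)$.

Let $V$ be the $M\times M$ matrix whose rows $f^{(j)}$ are independent uniform modulations of $f$, restricted to $T$. For $i\ne j$, we have $\mathbb E|\langle f^{(i)},f^{(j)}\rangle|^2=1/M$. Some realization of $V$ therefore has singular values with

$$\sum_j\sigma_j^2=M,\qquad\sum_j\sigma_j^4\le2M.$$

By Hölder's inequality, $\sum_j\sigma_j\ge M/\sqrt2$. The rows $a^{(j)}$ of a unitary polar factor of $V$ satisfy

$$\sum_j\mathrm{Re}\langle a^{(j)},f^{(j)}\rangle=\sum_j\sigma_j,$$

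so $\sum_j|\langle a^{(j)},f^{(j)}\rangle|^4\ge M/4$ by Jensen's inequality.

Extend this polar factor by the identity on $\Lambda\setminus T$ to obtain $A\in\mathrm U(n)$. By (18) and (19),

$$\frac{J(A)}{J(F)}\ge\frac{MQ(f)}{4(q/N)^d}\ge\frac{e^{d(\log N-\mathsf H(\nu))}}{4(d+1)^q}.$$

For general $d$, use this construction on $q\lfloor d/q\rfloor$ axes and the DFT on the others. Since $J$ is multiplicative under Kronecker products, any $\beta\in(0,\log N-\mathsf H(\nu))$ works for all sufficiently large $d$. ∎
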